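\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Hh}{\mathcal{H}^{1/2}}
\newcommand{\eps}{\varepsilon}

\title{Measure Equivalence and Denoising Score Matching\\ in Function Space for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models in function space perturb data with a Gaussian random field. Their score can be defined as the derivative, along the Cameron--Martin space of the noise, of the log-density of the perturbed data with respect to the noise measure. Lim et al.\ justified this definition and the associated denoising objective for data that lie in the Cameron--Martin space, assuming in addition a second moment and Fr\'echet differentiability of the log-density. This work treats an arbitrary data measure. We show that the perturbed measure is equivalent to the noise measure if and only if the optimal \emph{denoiser} takes values in the Cameron--Martin space, and that the score then exists and is recovered by denoising score matching. The ``if'' direction holds at every noise level, with no integrability assumption. The ``only if'' direction holds outside a set of noise levels of zero $\frac12$-dimensional Hausdorff measure. This is optimal: for every such set there is a data measure on the Cameron--Martin space that has no score at any level in the set. The main tool is a dimension-free weak-type estimate for the gradient of the Ornstein--Uhlenbeck semigroup against fractal measures in time.
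\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models learn a distribution by learning to remove Gaussian noise from its samples. When the samples are functions, one would like the learning problem to make sense before any grid is chosen. Since a function space has no Lebesgue measure, even the target of learning, the score, needs a new definition.

The denoising diffusion operators of \citet{lim} use the noise itself as the reference measure. Data $u\sim\mu$ in a Hilbert space are perturbed to $v=u+\sigma\eta$ with $\eta\sim N(0,C)$. The score is the derivative of the log-density of $v$ with respect to $N(0,\sigma^2C)$, taken along the Cameron--Martin space $E$ of the noise. Two theorems support this construction. The first says that the two measures are equivalent if $u\in E$ almost surely. The second says that the score solves a denoising problem, provided also that $u$ has a second moment in $E$ and that the log-density is Fr\'echet differentiable along $E$.

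Two questions remain. First, the condition $u\in E$ is not necessary for equivalence, and one may ask what should replace it. Second, the existence of the score is assumed, and one may ask whether it follows from equivalence. In finite dimensions the latter is automatic. We shall see that in function space it is false in general, and we determine how often it can fail.

\textbf{Our approach} moves the hypothesis from the data to the optimal denoiser $m_\sigma(v)=\E[u\mid v]$. This map can be defined for every data measure, and it may be much smoother than the data. Both questions turn out to depend on whether $m_\sigma(v)\in E$.

The contributions of the paper are as follows.
\begin{enumerate}
\item For every data measure and every noise level, the part of the perturbed measure on which $m_\sigma\in E$ is absolutely continuous with respect to the noise. Outside a set of levels of zero $\frac12$-dimensional Hausdorff measure, the remaining part is singular (Theorem~\ref{thm:equiv}).
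\item Outside the same set of levels, absolute continuity alone implies that the score exists and that denoising score matching identifies it. No support, moment or differentiability assumption is needed (Theorem~\ref{thm:dsm}).
\item The bound on the exceptional levels is exact. A set of levels is contained in the exceptional set of some data measure if and only if its $\frac12$-dimensional Hausdorff measure is zero (Theorem~\ref{thm:sharp}).
\item A moment of order $\frac12$ in $E$ rules out exceptional levels (Theorem~\ref{thm:half}). By contrast, Fr\'echet differentiability can fail at every level for data with all moments in $E$ (Proposition~\ref{prop:frechet}).
\end{enumerate}

\section{Related Works}
\label{sec:related}

The closest work is \citet{lim}, whose results are recalled in Section~\ref{sec:background}. \citet{pid} avoid densities and define the drift of the reverse process by a conditional expectation with values in the ambient space. They prove a denoising identity in general Hilbert norms, and show that the objective is finite in the norm of $E$ when the data have a second moment in $E$. Our denoiser is their conditional expectation, and our results say when it is the gradient of a log-density. More recently, \citet{psp} construct generative diffusions for targets that are absolutely continuous with respect to a Gaussian reference, and reduce data supported on $E$ to that case by adding a little noise.

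Random translations that preserve the class of a Gaussian measure have a long history. \citet{shamov} shows that they correspond to subcritical Gaussian multiplicative chaos, and discusses translations that do not lie in $E$. Our criterion concerns the denoiser, and so is of a different kind from the conditions on covariance kernels considered there.

Two classical criteria for absolute continuity involve a drift. The first concerns stationary measures of diffusions with drift $-x+m(x)$. After the square integrable case \citep{br}, \citet[Theorem 3.1]{bss} proved absolute continuity with respect to the Gaussian measure whenever the $E$-norm of $m$ is integrable. Their theorem covers general stationary measures. For Gaussian convolutions we remove the integrability altogether and prove a converse. The second criterion concerns measures on path space, and requires the time integral of the squared drift to be finite almost surely \citep[Chapter 7]{ls}. Here time plays the role of the noise level, so such a criterion controls the denoiser only at Lebesgue almost every level.

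Our main estimate uses an idea of \citet{oss}, who obtained a dimension-free weak-type bound for the Riesz transform by replacing the Calder\'on--Zygmund decomposition with an obstacle problem. Gaussian versions are due to \citet{cclz}, who construct the decomposition by penalization, and to \citet{gm}. Those obstacle problems are stationary. We use a parabolic one whose absorption rate is a prescribed fractal measure in time. Other borrowed devices are credited where they appear.

\section{Background: Denoising Score Matching on the Cameron--Martin Space}
\label{sec:background}

Let $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a real separable Hilbert space of infinite dimension. Fix a self-adjoint, positive, trace-class operator $C$, with orthonormal eigenbasis $(\varphi_j)$ and eigenvalues $\lambda_j>0$. We use the whitened coordinates and norm
\[
x_j=\lambda_j^{-1/2}\langle x,\varphi_j\rangle,\qquad |x|^2=\sum_j x_j^2\in[0,\infty],\qquad x\in H .
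\]
The Cameron--Martin space is $E=C^{1/2}(H)=\{x:|x|<\infty\}$, with inner product $x\cdot y=\sum_jx_jy_j$. For a Borel probability measure $\mu$ on $H$ and a noise level $\sigma>0$, put
\begin{equation}\label{eq:perturb}
v=u+\sigma\eta,\qquad u\sim\mu,\quad \eta\sim N(0,C)\quad\text{independent}.
\end{equation}
Let $\nu_\sigma$ be the law of $v$ and let $\gamma_\sigma=N(0,\sigma^2C)$.

\citet{lim} prove that $\mu(E)=1$ implies $\nu_\sigma\sim\gamma_\sigma$. Write $\Phi_\sigma=\log(d\nu_\sigma/d\gamma_\sigma)$. They then assume that $\Phi_\sigma$ is Fr\'echet differentiable along $E$, with gradient $s_\sigma\colon H\to E$, and that $|u|$, $|s_\sigma(v)|$ and $|G(v)|$ are square integrable, where $G\colon H\to E$ is the model. Extending \citet{vincent}, they obtain
\begin{equation}\label{eq:old}
\E\,|u-G(v)|^2=\E\,|\sigma^2s_\sigma(v)-G(v)|^2+\text{const}.
\end{equation}
They also give a version for other perturbations. We consider only \eqref{eq:perturb}, which is the one their models use.

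\section{Denoising Score Matching for Arbitrary Data}
\label{sec:main}

From now on $\mu$ is any Borel probability measure on $H$. Define the \emph{denoiser}
\[
m_\sigma(x)=x-\sigma\,\E[\eta\mid v=x]\in H\qquad\text{for $\nu_\sigma$-almost every }x .
\]
It exists because $\eta$ is integrable in $H$, and it equals $\E[u\mid v=x]$ whenever $u$ is integrable. Let $\rho_\sigma$ be the density, with respect to $\gamma_\sigma$, of the absolutely continuous part of $\nu_\sigma$. The set of \emph{exceptional levels} is
\[
\X(\mu)=\bigl\{\sigma>0:\ \gamma_\sigma\bigl(\rho_\sigma>0,\ m_\sigma\notin E\bigr)>0\bigr\}.
\]
It does not depend on the versions chosen, since a $\nu_\sigma$-null subset of $\{\rho_\sigma>0\}$ is $\gamma_\sigma$-null. We write $\Hh$ for $\frac12$-dimensional Hausdorff measure. Thus $\Hh(Z)=0$ means that $Z$ can be covered by intervals $I_n$ with $\sum_n\operatorname{length}(I_n)^{1/2}$ arbitrarily small.

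\subsection{Measure Equivalence}

\begin{theorem}[Measure Equivalence]\label{thm:equiv}
Let $\mu$ be any Borel probability measure on $H$.
\begin{enumerate}
\item[(i)] For all $\sigma,K>0$ and all Borel sets $A\subseteq H$,
\begin{equation}\label{eq:ac}
\nu_\sigma\bigl(A\cap\{|m_\sigma|\le K\sigma\}\bigr)\le e^{K^2}\gamma_\sigma(A)^{1/2}.
\end{equation}
If $m_\sigma(v)\in E$ almost surely, then $\nu_\sigma\sim\gamma_\sigma$.
\item[(ii)] The set $\X(\mu)$ is Borel and $\Hh(\X(\mu))=0$. For $\sigma\notin\X(\mu)$, the absolutely continuous and singular parts of $\nu_\sigma$ with respect to $\gamma_\sigma$ are its restrictions to $\{m_\sigma\in E\}$ and $\{m_\sigma\notin E\}$. In particular, for these $\sigma$,
\[
\nu_\sigma\sim\gamma_\sigma\quad\Longleftrightarrow\quad m_\sigma(v)\in E\ \text{ almost surely}.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:conv} and~\ref{app:limit}. The equivalence theorem of \citet{lim} follows from (i). Indeed, a measure on $E$ is a countable mixture of measures on bounded subsets of $E$, and each of these has a denoiser that is bounded in $E$. The Gaussian case already shows the gain.

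\begin{example}\label{ex:gauss}
Let the coordinates $u_j\sim N(0,q_j)$ be independent, with $\sum_j\lambda_jq_j<\infty$. The coordinates of $m_\sigma(v)$ are independent centered Gaussians of variance $q_j^2/(q_j+\sigma^2)$. Hence $m_\sigma(v)\in E$ almost surely exactly when $\sum_jq_j^2<\infty$, which is the Feldman--H\'ajek condition for equivalence. The hypothesis $\mu(E)=1$ requires $\sum_jq_j<\infty$.
\end{example}

\subsection{The Score and the Denoising Objective}

Suppose that $\nu_\sigma\sim\gamma_\sigma$. We call a Borel map $s_\sigma\colon H\to E$ the \emph{score} if, for every $h\in E$,
\begin{equation}\label{eq:score}
\frac{\Phi_\sigma(\cdot+\tau h)-\Phi_\sigma}{\tau}\longrightarrow s_\sigma\cdot h\qquad\text{in $\gamma_\sigma$-measure as }\tau\to0 .
\end{equation}
This is the usual stochastic G\^ateaux derivative \citep[Chapter 5]{bog}. It is unique up to null sets and coincides with the Fr\'echet gradient when that exists. Proposition~\ref{prop:frechet} shows why the Fr\'echet notion cannot be kept.

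The objective also needs care. In Example~\ref{ex:gauss} with $q_j=1/j$, the left side of \eqref{eq:old} is infinite for every $G\colon H\to E$. The divergence lies in the additive constant, which does not affect training. Let $P_N$ be the projection onto the first $N$ coordinates. For Borel $G\colon H\to E$, define the loss at resolution $N$ and the limiting excess loss by
\[
J_N(G)=\E\,\bigl|P_N\bigl(u-G(v)\bigr)\bigr|^2,\qquad
\J(G)=\lim_{N\to\infty}\Bigl(J_N(G)-\min_{G'}J_N(G')\Bigr).
\]
We will see that the minimum is finite and that the limit exists in $[0,\infty]$.

\begin{theorem}[Denoising Score Matching]\label{thm:dsm}
For every $\mu$ and every $\sigma>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $m_\sigma(v)\in E$ almost surely;
\item[(b)] $\nu_\sigma\sim\gamma_\sigma$ and the score exists;
\item[(c)] $\J(G)<\infty$ for some Borel $G\colon H\to E$.
\end{enumerate}
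When they hold, $s_\sigma=m_\sigma/\sigma^2$ and
\begin{equation}\label{eq:dsm}
\J(G)=\E\,|\sigma^2s_\sigma(v)-G(v)|^2\qquad\text{for every Borel }G\colon H\to E .
\end{equation}
For $\sigma$ outside the $\Hh$-null set $\X(\mu)$, they are also equivalent to
\begin{enumerate}
\item[(d)] $\nu_\sigma\ll\gamma_\sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:score}. By \eqref{eq:dsm}, score matching and denoising have the same minimizers over any class of models. If $\E|u|^2<\infty$, then $\min J_N$ stays bounded and \eqref{eq:dsm} is \eqref{eq:old}. The orthogonality behind the identity is standard \citep{vincent,pid}. The substance of the theorem is that (a) produces a density, and that a density produces a score. Condition (d) cannot be weakened, since it is needed to define $\Phi_\sigma$.

\subsection{Resolution-Independent Estimates}

Let $\gamma^N$ be the standard Gaussian measure on $\R^N$, and let
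\[
T_tg(x)=\int g\bigl(e^{-t}x+\sqrt{1-e^{-2t}}\,y\bigr)\,\gamma^N(dy)
\]
be the Ornstein--Uhlenbeck semigroup. At resolution $N$, the density of $v/\sigma$ evolves under $T_t$, with $\log\sigma$ as time. For arbitrary data we control only its $L^1$ norm. This gives no bound on the mean of its gradient, because $T_t$ does not map $L^1$ into $W^{1,1}$ even for $N=1$ \citep[see][Section 2]{lp}. A weak-type bound does hold after averaging over a thin set of times. Call a Borel measure $\theta$ on $\R$ \emph{admissible} if $\theta(I)\le\operatorname{length}(I)^{1/2}$ for every interval $I$.

\begin{theorem}[Weak-Type Gradient Bound]\label{thm:weak}
For every $N\in\N$, admissible $\theta$, real $g\in L^1(\gamma^N)$ and $\alpha>0$,
\[
\int_{(0,\infty)}\gamma^N\bigl(|\nabla T_tg|>\alpha\bigr)\,\theta(dt)\le\frac{\sqrt\pi}{\alpha}\,\|g\|_{L^1(\gamma^N)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:weak}. Since the constant does not depend on $N$, the bound passes to function space. With the convention $0\cdot\infty=0$, every data measure satisfies
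\begin{equation}\label{eq:weakH}
\int_\R\gamma_{e^\tau}\bigl(\rho_{e^\tau}|m_{e^\tau}|>\alpha e^\tau\bigr)\,\theta(d\tau)\le\frac{\sqrt\pi}{\alpha}.
\end{equation}
At a single level, a small moment can take the place of the average over $\theta$.

\begin{theorem}[Every Noise Level]\label{thm:half}
For all $\sigma,\alpha>0$,
\[
\gamma_\sigma\bigl(\rho_\sigma|m_\sigma|>\alpha\sigma\bigr)\le\frac{33}{\alpha}\,\E\,\bigl(1+|u|/\sigma\bigr)^{1/2}.
\]
Consequently, if $\E|u|^{1/2}<\infty$, then $\X(\mu)$ is empty, and (a)--(d) and \eqref{eq:dsm} hold for every $\sigma>0$.
\end{theorem}

This is proved in Appendix~\ref{app:half}.

\subsection{Multiple Noise Scales}

Annealed samplers use a range of noise levels. The denoiser locates the range in which densities exist.

\begin{corollary}\label{cor:critical}
Let $\sigma_c=\inf\{\sigma>0: m_\sigma(v)\in E\text{ almost surely}\}\in[0,\infty]$. Then $\nu_\sigma\sim\gamma_\sigma$ for every $\sigma>\sigma_c$, and $\nu_\sigma\not\ll\gamma_\sigma$ for every $\sigma<\sigma_c$. The score exists for all $\sigma>\sigma_c$ outside an $\Hh$-null set.
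\end{corollary}

\begin{proof}
The relation $\nu_\sigma\ll\gamma_\sigma$ persists when $\sigma$ increases, since both measures are then convolved with the same Gaussian. It implies equivalence by Lemma~\ref{lem:shift} below. So Theorem~\ref{thm:equiv}(i) gives the first claim. If the relation held at some $\sigma<\sigma_c$, a non-exceptional level in $(\sigma,\sigma_c)$ would contradict the definition of $\sigma_c$. The last claim follows from Theorem~\ref{thm:dsm}.
\end{proof}

In particular, given a countable schedule of levels $\sigma_t>\sigma_c$, all the levels $c\sigma_t$ have scores for every $c\ge1$ outside an $\Hh$-null set. A forward process $a_tu+b_t\eta$ with $a_t,b_t>0$ reduces to \eqref{eq:perturb} with $\sigma=b_t/a_t$. A fixed smoothing operator $A$ is covered by applying the results to the law of $Au$.

\section{Sharpness}
\label{sec:sharp}

\subsection{Exceptional Noise Levels}

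One might expect the conditional mean of an $E$-valued random variable to lie in $E$. It need not, even when the variable is bounded in $H$ and each sample has only finitely many nonzero coordinates.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $Z\subset(0,\infty)$ satisfy $\Hh(Z)=0$. There is a data measure $\mu$ whose support is a countable compact subset of $H$, consisting of finite linear combinations of the $\varphi_j$, with the following properties. For every $\sigma>0$ one has $\nu_\sigma\sim\gamma_\sigma$, while for every $\sigma\in Z$,
\[
m_\sigma(v)\notin E\qquad\text{almost surely}.
\]
At each $\sigma\in Z$ there is therefore no score, and $\J(G)=\infty$ for all $G\colon H\to E$.
\end{theorem}

With Theorem~\ref{thm:equiv}, this shows that the subsets of exceptional sets are exactly the $\Hh$-null sets. For example, all rational levels can be exceptional at once. The hypothesis $\mu(E)=1$ neither removes the exceptional levels nor improves the bound on their size.

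The construction, in Appendix~\ref{app:sharp}, explains the exponent. It spends probability $c$ on a block of sparse signals whose density has a gradient of order $1/c$ throughout a window of log-levels of length $c^2$. Covering a window thus costs the square root of its length.

\subsection{Fr\'echet Differentiability}

\begin{proposition}\label{prop:frechet}
There is a data measure with $\E|u|^p<\infty$ for all $p>0$ that has the following property. For every $\sigma>0$, every version of $\Phi_\sigma$ and $\gamma_\sigma$-almost every $x$, the function $h\mapsto\Phi_\sigma(x+h)$ is unbounded on each neighborhood of $0$ in $E$.
\end{proposition}

For this measure, constructed in Appendix~\ref{app:frechet}, the differentiability hypothesis of \citet{lim} holds at no noise level. Theorems~\ref{thm:dsm} and~\ref{thm:half} give the score and the identity \eqref{eq:old} at every level.

\section{Discussion and Conclusions}

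For an arbitrary data measure, measure equivalence, existence of the score and solvability of the denoising problem in the Cameron--Martin norm are one and the same property, apart from an $\Hh$-null set of noise levels. No smaller class of exceptional sets suffices.

Some questions are left open. We do not know whether the order $\frac12$ of the moment in Theorem~\ref{thm:half} can be lowered. The score need not be square integrable, so a given architecture may still have infinite excess loss. Finally, our results concern the learning problem. Convergence of Langevin dynamics driven by a score of this low regularity would need a separate argument.

\begin{thebibliography}{99}

\bibitem[Boccardo and Gallou\"et(1989)]{bg}
L.~Boccardo and T.~Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. \emph{J. Funct. Anal.}, 87, 1989.

\bibitem[Bogachev(1998)]{bog}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

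\bibitem[Bogachev and R\"ockner(1995)]{br}
V.~I. Bogachev and M.~R\"ockner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. \emph{J. Funct. Anal.}, 133, 1995.

\bibitem[Bogachev et~al.(2019)]{bss}
V.~I. Bogachev, A.~V. Shaposhnikov, and S.~V. Shaposhnikov. Log-Sobolev-type inequalities for solutions to stationary Fokker--Planck--Kolmogorov equations. \emph{Calc. Var. Partial Differential Equations}, 58, 2019. arXiv:1805.09467.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2026)]{cclz}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Sharp Gaussian divergence and Bernstein--Markov inequalities. arXiv:2609.32851, 2026.

\bibitem[Derrida(1981)]{derrida}
B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 1981.

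\bibitem[Donoho and Jin(2004)]{dj}
D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.

\bibitem[Durrett(2019)]{durrett}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, fifth edition, 2019.

\bibitem[Guti\'errez and Manfredi(2026)]{gm}
C.~E. Guti\'errez and J.~Manfredi. A direct obstacle proof of a dimension-free weak-type $(1,1)$ bound for the Gaussian Riesz transforms. arXiv:2610.26478, 2026.

\bibitem[Ingster(1997)]{ingster}
Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.

\bibitem[Lim et~al.(2023)]{lim}
J.~H. Lim, N.~B. Kovachki, R.~Baptista, C.~Beckham, K.~Azizzadenesheli, J.~Kossaifi, V.~Voleti, J.~Song, K.~Kreis, J.~Kautz, C.~Pal, A.~Vahdat, and A.~Anandkumar. Score-based diffusion models in function space. arXiv:2302.07400, 2023.

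\bibitem[Liptser and Shiryaev(2001)]{ls}
R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.

\bibitem[Lunardi and Pallara(2020)]{lp}
A.~Lunardi and D.~Pallara. Ornstein--Uhlenbeck semigroups in infinite dimension. arXiv:2005.09499, 2020.

\bibitem[Mattila(1995)]{mattila}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Ouyang et~al.(2026)]{oss}
Y.~Ouyang, D.~Spector, and C.~B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\R^n$. arXiv:2608.18068, 2026.

\bibitem[Pidstrigach et~al.(2024)]{pid}
J.~Pidstrigach, Y.~Marzouk, S.~Reich, and S.~Wang. Infinite-dimensional diffusion models. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2302.10130.

\bibitem[Pieper-Sethmacher and Paulin(2026)]{psp}
T.~Pieper-Sethmacher and D.~Paulin. Infinite-dimensional generative diffusions via Doob's $h$-transform. arXiv:2602.06621, 2026.

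\bibitem[Shamov(2016)]{shamov}
A.~Shamov. On Gaussian multiplicative chaos. \emph{J. Funct. Anal.}, 270, 2016. arXiv:1407.4418.

\bibitem[Vincent(2011)]{vincent}
P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23, 2011.

\end{thebibliography}

\appendix

\section{Notation}
\label{app:notation}

We write $\gamma=\gamma_1$. The vectors $e_j=\lambda_j^{1/2}\varphi_j$ form an orthonormal basis of $E$, and $Q$ is the countable group of their finite rational linear combinations. We identify $P_NH$ with $\R^N$, and regard a function on $\R^N$ as a function on $H$. For $h\in E$, the series $\hat h(x)=\sum_jh_jx_j$ converges $\gamma$-almost everywhere and has law $N(0,|h|^2)$. The Cameron--Martin formula says that $\eta+h$ has density $\exp(\hat h-|h|^2/2)$ with respect to $\gamma$.

At noise level $1$, the data $u/\sigma$ have denoiser $x\mapsto m_\sigma(\sigma x)/\sigma$, and the absolutely continuous part of their perturbation has density $x\mapsto\rho_\sigma(\sigma x)$. A statement about one level may therefore be proved for $\sigma=1$. In that case we drop the subscript.

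On $\R^N$, $\|\cdot\|_p$ is the norm of $L^p(\gamma^N)$ and $L=\Delta-x\cdot\nabla$ is the generator of $T_t$. If $\Pi_k$ is the projection onto Hermite polynomials of degree $k$, then $T_t\Pi_k=e^{-kt}\Pi_k$ and $\|\nabla z\|_2^2=\sum_kk\|\Pi_kz\|_2^2$. For $a\in\R^N$ we put $W_a(x)=\exp(a\cdot x-|a|^2/2)$. Direct computation gives
\begin{equation}\label{eq:W}
T_tW_a=W_{e^{-t}a},\qquad LW_a=(|a|^2-a\cdot x)W_a,\qquad \|LW_a\|_1\le|a| .
\end{equation}

\section{Proofs of Theorems}

\subsection{Translations of the perturbed measure}
\label{app:conv}

In this subsection $\sigma=1$.

\begin{lemma}\label{lem:shift}
For $h\in E$, the measure $\nu^h(A)=\nu(A+h)$ is equivalent to $\nu$, with density
\[
R_h(x)=\E\bigl[e^{-\hat h(\eta)-|h|^2/2}\,\big|\,v=x\bigr].
\]
For $h,k\in E$ one has $R_{h+k}(x)=R_h(x+k)R_k(x)$ for $\nu$-almost every $x$. If $\nu\ll\gamma$, then $\nu\sim\gamma$.
\end{lemma}

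\begin{proof}
Conditioning on $u$ and using the Cameron--Martin formula gives
\[
\nu^h(A)=\E\,\mathbf 1_A(u+\eta-h)=\E\bigl[\mathbf 1_A(v)\,e^{-\hat h(\eta)-|h|^2/2}\bigr].
\]
This identifies $R_h$, which is positive and finite almost everywhere. Since $\nu^k$ is the law of $v-k$,
\[
\nu^{h+k}(A)=\int_{A+k}R_h\,d\nu=\int_AR_h(x+k)R_k(x)\,\nu(dx),
\]
which proves the second claim.

Now let $\nu\ll\gamma$ and $\nu(A)=0$. The set $B=\bigcup_{h\in Q}(A+h)$ is $\nu$-null and invariant under $Q$. The function $\gamma(B\mid x_1,\dots,x_N)$ on $\R^N$ is invariant under rational translations, and hence is almost everywhere constant. Thus $B$ is independent of all cylinder sets under $\gamma$, and $\gamma(B)\in\{0,1\}$. If $\gamma(B)=1$, both $B$ and its complement would be $\nu$-null. So $\gamma(A)\le\gamma(B)=0$.
\end{proof}

The next proof adapts a classical device of convex analysis. The infimal convolution of a convex function with $K|\cdot|$ is a $K$-Lipschitz minorant, and it agrees with the function wherever the gradient has norm at most $K$. We do not yet have a log-density to which this could be applied, so we work with its increments.

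\begin{proof}[Proof of Theorem~\ref{thm:equiv}(i)]
For $h\in Q$ fix a finite Borel version of
\[
\Lambda_h(x)=\log R_h(x)+h\cdot x+|h|^2/2,
\]
with $\Lambda_0=0$. By the conditional Jensen inequality and Lemma~\ref{lem:shift}, for $\nu$-almost every $x$ and all $h,k\in Q$,
\begin{equation}\label{eq:cocycle}
\Lambda_h(x)\ge h\cdot m(x),\qquad \Lambda_{h+k}(x)=\Lambda_k(x)+\Lambda_h(x+k).
\end{equation}
Define
\[
a(x)=\inf_{h\in Q}\bigl(\Lambda_h(x)+K|h|\bigr)\in[-\infty,0],\qquad \tilde\nu=e^a\nu\le\nu .
\]
The inequality in \eqref{eq:cocycle} gives $a=0$ almost everywhere on $\{|m|\le K\}$. It therefore suffices to prove $\tilde\nu(A)\le e^{K^2}\gamma(A)^{1/2}$.

For $k\in Q$, the identity in \eqref{eq:cocycle} and the bound $|h|\le|h+k|+|k|$ give
\[
\Lambda_k(x)+a(x+k)=\inf_{h\in Q}\bigl(\Lambda_{h+k}(x)+K|h|\bigr)\le a(x)+K|k|
\]
almost everywhere. Consequently
\begin{equation}\label{eq:tilde}
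\tilde\nu(A+k)=\int_Ae^{a(x+k)}R_k(x)\,\nu(dx)\le e^{K|k|}\int_Ae^{-k\cdot x-|k|^2/2}\,\tilde\nu(dx).
\end{equation}
The image of $\tilde\nu$ under $P_N$ is dominated by a Gaussian convolution on $\R^N$, so it has a density $q$ with respect to $\gamma^N$. Applied to cylinder sets, \eqref{eq:tilde} says that
\[
q(x+k)\le e^{K|k|}q(x)\qquad\text{for almost every }x\in\R^N\text{ and all }k\in\mathbb Q^N .
\]
Convolutions of $q$ with smooth compactly supported mollifiers satisfy this for all $x,k\in\R^N$, by continuity, and they converge to $q$ almost everywhere. Hence either $q=0$ almost everywhere, or $q=e^\psi$ almost everywhere for a $K$-Lipschitz function $\psi$.

In the second case $\int\psi\,d\gamma^N\le\log\int q\,d\gamma^N\le0$. The Gaussian concentration inequality \citep[Theorem 5.5]{blm} then gives
\[
\int q^2\,d\gamma^N\le\exp\Bigl(2\int\psi\,d\gamma^N+2K^2\Bigr)\le e^{2K^2}.
\]
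By Cauchy--Schwarz, $\tilde\nu(A)\le e^{K^2}\gamma(A)^{1/2}$ for all cylinder sets $A$. The monotone class theorem extends this to Borel sets, which proves \eqref{eq:ac}.

Letting $K\to\infty$ shows that the restriction of $\nu$ to $\{m\in E\}$ vanishes on $\gamma$-null sets. If that restriction is all of $\nu$, Lemma~\ref{lem:shift} gives $\nu\sim\gamma$.
\end{proof}

\subsection{The weak-type estimate}
\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\emph{Step 1: reductions.} The kernel of $T_t$ with respect to $\gamma^N(dy)$ is
\[
(1-e^{-2t})^{-N/2}\exp\Bigl(\frac{|x|^2}{2}-\frac{|x-e^{-t}y|^2}{2(1-e^{-2t})}\Bigr).
\]
The kernel and its gradient in $x$ are bounded uniformly in $y$ when $(t,x)$ ranges over a compact subset of $(0,\infty)\times\R^N$. Hence $\nabla T_tg(x)$ is continuous in $(t,x)$, and for fixed $(t,x)$ it is continuous in $g\in L^1$. In particular, the set
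\[
U=\{(t,x):t>0,\ |\nabla T_tg(x)|>\alpha\}
\]
is open. By Fatou's lemma we may assume that $g$ is a polynomial. By monotone convergence we may assume that $\theta$ has compact support in some interval $(0,t_1)$. Mollifications of $\theta$ are admissible and converge weakly to $\theta$, and the measure of an open set is lower semicontinuous under weak convergence. So we may also assume that $\theta(dt)=\kappa(t)\,dt$ with $\kappa$ bounded.

\emph{Step 2: decomposition.} Fix $b,\eps>0$ and put $\beta(y)=\max\{-1,\min\{1,y/\eps\}\}$. The map $r\mapsto\beta(r)$ is Lipschitz on $L^2(\gamma^N)$. Picard iteration therefore gives $r\in C([0,t_1];L^2)$ such that, with $w_t=\beta(r_t)$,
\begin{equation}\label{eq:decomp}
T_tg=r_t+z_t,\qquad z_t=b\int_0^tT_{t-s}w_s\,\theta(ds).
\end{equation}
In Hermite components,
\begin{equation}\label{eq:modes}
\Pi_kz_t=b\int_0^te^{-k(t-s)}\,\Pi_kw_s\,\theta(ds).
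\end{equation}
Young's convolution inequality gives
\[
\int_0^{t_1}k^2\|\Pi_kz_t\|_2^2\,dt\le b^2\|\kappa\|_\infty^2\int_0^{t_1}\|\Pi_kw_t\|_2^2\,dt .
\]
Summing over $k$ shows that $Lr\in L^2(0,t_1;L^2)$. It follows from \eqref{eq:modes} that $r\in H^1(0,t_1;L^2)$, with
\[
\partial_tr=Lr-b\,\kappa\,\beta(r),\qquad r_0=g .
\]

\emph{Step 3: energy estimate.} Let $B(y)=\int_0^y\beta$, so that $0\le B(y)\le|y|$. The functional $r\mapsto\int B(r)\,d\gamma^N$ is continuously differentiable on $L^2$, with gradient $\beta(r)$. The chain rule and integration by parts give, for almost every $t$,
\[
\frac{d}{dt}\int B(r_t)\,d\gamma^N=-\frac1\eps\int_{\{|r_t|<\eps\}}|\nabla r_t|^2\,d\gamma^N-b\,\kappa(t)\,\|w_t\|_2^2 .
\]
Integrating in time, we obtain
\begin{equation}\label{eq:energy}
\frac1\eps\int_0^{t_1}\!\!\int_{\{|r_t|<\eps\}}|\nabla r_t|^2\,d\gamma^N\,dt+b\int\|w_t\|_2^2\,\theta(dt)\le\|g\|_1 .
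\end{equation}

\emph{Step 4: the gradient of $z$.} For $k\ge1$ and every $t$, admissibility gives
\[
\sqrt k\int_{s<t}e^{-k(t-s)}\,\theta(ds)=\sqrt k\int_0^\infty ke^{-ky}\,\theta\bigl([t-y,t)\bigr)\,dy\le\Gamma(3/2)=\frac{\sqrt\pi}{2}.
\]
The same bound holds for the integral over $t>s$ with $s$ fixed. By Schur's test, the kernel $\sqrt k\,e^{-k(t-s)}\mathbf 1_{s<t}$ defines an operator of norm at most $\sqrt\pi/2$ on $L^2(\theta)$. Apply this operator to $s\mapsto\|\Pi_kw_s\|_2$, use \eqref{eq:modes}, and sum over $k$. With \eqref{eq:energy} this yields
\begin{equation}\label{eq:good}
\int\|\nabla z_t\|_2^2\,\theta(dt)\le\frac{\pi b^2}{4}\int\|w_t\|_2^2\,\theta(dt)\le\frac{\pi b}{4}\,\|g\|_1 .
\end{equation}

\emph{Step 5: conclusion.} Let $0<\delta<\alpha$. By \eqref{eq:decomp}, up to a null set,
\[
U\subseteq\{|r|\ge\eps\}\cup\{|\nabla z|>\alpha-\delta\}\cup\{|r|<\eps,\ |\nabla r|>\delta\}.
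\]
On the first set $|w|=1$. Chebyshev's inequality, \eqref{eq:energy} and \eqref{eq:good} give
\[
(\theta\otimes\gamma^N)(U)\le\|g\|_1\Bigl(\frac1b+\frac{\pi b}{4(\alpha-\delta)^2}+\frac{\eps\|\kappa\|_\infty}{\delta^2}\Bigr).
\]
The left side does not depend on $b$, $\eps$ or $\delta$. Let $\eps\to0$, then $\delta\to0$, and choose $b=2\alpha/\sqrt\pi$.
\end{proof}

\subsection{Passage to function space}
\label{app:limit}

\begin{proof}[Proof of \eqref{eq:weakH} and Theorem~\ref{thm:equiv}(ii)]
The density of $P_Nv/\sigma$ with respect to $\gamma^N$ is
\[
f^N_\sigma(x)=\int W_{P_Nu/\sigma}(x)\,\mu(du)>0 .
\]
By \eqref{eq:W}, $f^N_{\sigma e^t}=T_tf^N_\sigma$. In particular, $f^N_\sigma(x)$ and its gradient are continuous in $(\sigma,x)$. Differentiation under the integral and Bayes' rule give Tweedie's formula
\[
\nabla\log f^N_\sigma(x)=x-\E[P_N\eta\mid P_Nv=\sigma x],\qquad x\in\R^N .
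\]

We use two martingale limits, for fixed $\sigma$. First, the densities of the finite-dimensional marginals converge, almost everywhere for the reference measure, to the density of the absolutely continuous part \citep[Section 4.3.3]{durrett}. Thus $f^N_\sigma(x)\to\rho_\sigma(\sigma x)$ for $\gamma$-almost every $x$. Second, $\E[\eta_j\mid P_Nv]\to\E[\eta_j\mid v]$ almost surely. Thus
\[
\partial_j\log f^N_\sigma(x)\longrightarrow m_\sigma(\sigma x)_j/\sigma\qquad\text{for all }j,
\]
almost everywhere for the law of $v/\sigma$, and hence $\gamma$-almost everywhere on $\{x:\rho_\sigma(\sigma x)>0\}$.

Define the jointly Borel functions
\[
\bar\rho(\sigma,x)=\liminf_Nf^N_\sigma(x),\qquad
\bar m(\sigma,x)=\Bigl(\sum_j\liminf_N\bigl(\partial_j\log f^N_\sigma(x)\bigr)^2\Bigr)^{1/2}.
\]
By the two limits, $\sigma\in\X(\mu)$ if and only if $\gamma\{x:\bar\rho(\sigma,x)>0,\ \bar m(\sigma,x)=\infty\}>0$. So $\X(\mu)$ is Borel. Fatou's lemma for the sum over $j$ gives
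\begin{equation}\label{eq:fatou}
\frac{\rho_\sigma(\sigma x)\,|m_\sigma(\sigma x)|}{\sigma}=\bar\rho(\sigma,x)\,\bar m(\sigma,x)\le\liminf_N|\nabla f^N_\sigma(x)|\qquad\text{for $\gamma$-almost every }x .
\end{equation}
Given an admissible $\theta$ and $\tau_0\in\R$, apply Theorem~\ref{thm:weak} to $g=f^N_{e^{\tau_0}}$ and to a translate of $\theta$. Since $\|g\|_1=1$,
\[
\int_{(\tau_0,\infty)}\gamma\bigl(|\nabla f^N_{e^\tau}|>\alpha\bigr)\,\theta(d\tau)\le\frac{\sqrt\pi}{\alpha}.
\]
Let $N\to\infty$, using \eqref{eq:fatou} and Fatou's lemma, and then let $\tau_0\to-\infty$. This proves \eqref{eq:weakH}.

Letting $\alpha\to\infty$ in \eqref{eq:weakH} shows that $\theta(\log\X(\mu))=0$ for every admissible $\theta$. By Frostman's lemma \citep[Theorem 8.8]{mattila}, every Borel subset of $\R$ of positive $\Hh$ measure carries a nonzero admissible measure. Hence $\Hh(\log\X(\mu))=0$. The exponential is locally Lipschitz, so $\Hh(\X(\mu))=0$.

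Finally, let $\sigma\notin\X(\mu)$. By definition, the absolutely continuous part of $\nu_\sigma$ gives no mass to $\{m_\sigma\notin E\}$. By part (i), the singular part gives no mass to $\{m_\sigma\in E\}$. This identifies both parts, and Lemma~\ref{lem:shift} gives the stated equivalence.
\end{proof}

\subsection{Scores and denoisers}
\label{app:score}

\begin{proof}[Proof of Theorem~\ref{thm:dsm}]
The last assertion follows from Theorem~\ref{thm:equiv}(ii). For the others we may take $\sigma=1$. Undoing the scaling turns $s=m$ into $s_\sigma=m_\sigma/\sigma^2$.

\emph{(a) $\Leftrightarrow$ (b).} Under either condition $\nu\sim\gamma$, by Theorem~\ref{thm:equiv}(i) in case (a). For $h\in E$, the Cameron--Martin formula gives
\[
R_h(x)=\exp\bigl(\Phi(x+h)-\Phi(x)-\hat h(x)-|h|^2/2\bigr).
\]
Comparing with Lemma~\ref{lem:shift}, we find that for each $\tau\in\R$ and almost every $x$,
\[
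\Phi(x+\tau h)-\Phi(x)=\tau\hat h(x)+\log\E\bigl[e^{-\tau\hat h(\eta)}\,\big|\,v=x\bigr].
\]
Compute the right side with a regular conditional distribution. Since $\E e^{|\hat h(\eta)|}<\infty$, it is differentiable at $\tau=0$ for almost every $x$. So the difference quotient in \eqref{eq:score} converges in measure to
\[
D_h(x)=\hat h(x)-\E[\hat h(\eta)\mid v=x].
\]
If $h$ has finitely many nonzero coordinates, then $D_h=m\cdot h$. For general $h\in E$ we have $D_{P_Nh}\to D_h$ in measure, because the first term converges in $L^2(\gamma)$ and the second in $L^2(\nu)$.

If (a) holds, it follows that $D_h=m\cdot h$ for all $h\in E$. Then $m$, redefined as $0$ where it is not in $E$, is the score. If (b) holds, taking $h=e_j$ gives $s_j=m_j$ almost everywhere for all $j$. Hence $m=s\in E$ almost everywhere.

\emph{(a) $\Leftrightarrow$ (c), and \eqref{eq:dsm}.} The vector $P_N(u-m(v))=-P_N(\eta-\E[\eta\mid v])$ has conditional mean zero given $v$, and its second moment $V_N$ is at most $N$. Expanding the square conditionally on $v$ and then taking expectations gives
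\[
J_N(G)=V_N+\E\,\bigl|P_N\bigl(m(v)-G(v)\bigr)\bigr|^2\in[0,\infty].
\]
The map $P_Nm$ takes values in $E$, so $\min J_N=V_N$. By monotone convergence, $\J(G)=\E|m(v)-G(v)|^2$. If this is finite for some $G$ with values in $E$, then $m(v)\in E$ almost surely. Conversely, under (a) we have $m=s$ almost everywhere. This gives \eqref{eq:dsm}, and in particular $\J(s)=0$.
\end{proof}

\subsection{Data with a moment of order one half}
\label{app:half}

The proof uses truncation, as in the theory of elliptic equations with $L^1$ data \citep{bg}, at a different height on each shell of the data.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
By \eqref{eq:fatou} and Fatou's lemma, the inequality follows once we show that
\begin{equation}\label{eq:halfN}
\gamma^N(|\nabla f|>\alpha)\le\frac{33}{\alpha}\int(1+|a|)^{1/2}\,\omega(da),\qquad f=\int W_a\,\omega(da),
\end{equation}
for every finite positive measure $\omega$ on $\R^N$. When $\omega$ is restricted to growing balls, the gradients converge pointwise. So we may assume that $\omega$ has bounded support. All sums below are then finite, and all functions are smooth with derivatives of at most exponential growth.

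For $j\ge0$ put $A_j=\{a:4^j\le1+|a|<4^{j+1}\}$, $c_j=\omega(A_j)$ and $f_j=\int_{A_j}W_a\,\omega(da)$. Then $\|f_j\|_1=c_j$, and $\|Lf_j\|_1\le4^{j+1}c_j$ by \eqref{eq:W}. The sum $S=\sum_j2^jc_j$ is at most the integral in \eqref{eq:halfN}.

Let $\chi$ be a smooth, concave, nondecreasing function on $[0,\infty)$ that is the identity on $[0,1]$ and is constant on $[2,\infty)$. Put $K_j=2^{-j}\alpha$ and $g_j=K_j\chi(f_j/K_j)$. Then $0\le g_j\le2K_j$, and
\[
Lg_j=\chi'(f_j/K_j)\,Lf_j+K_j^{-1}\chi''(f_j/K_j)\,|\nabla f_j|^2\le|Lf_j| .
\]
Since $Lg_j$ has mean zero, its negative part has integral at most $4^{j+1}c_j$. For $i\ge j$ we obtain
\[
\int\nabla g_i\cdot\nabla g_j\,d\gamma^N=-\int g_i\,Lg_j\,d\gamma^N\le2K_i\,4^{j+1}c_j=8\alpha\,2^{j-i}\,2^jc_j .
\]
Summing over all pairs gives $\|\nabla\sum_jg_j\|_2^2\le32\alpha S$. The gradients of $f$ and $\sum_jg_j$ agree outside $\bigcup_j\{f_j\ge K_j\}$, and this union has measure at most $S/\alpha$ by Markov's inequality. Chebyshev's inequality now gives \eqref{eq:halfN}.

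If $\E|u|^{1/2}<\infty$, letting $\alpha\to\infty$ shows that $\X(\mu)$ is empty. In this case $\mu(E)=1$, so (d) holds at every level, and Theorem~\ref{thm:dsm} gives the rest.
\end{proof}

\section{Construction of the Examples}

\subsection{Sparse mixtures}
\label{app:sharp}

The building blocks are the sparse normal mixtures of \citet{ingster} and \citet{dj}, tuned to the point where the second moment of the likelihood ratio begins to diverge.

\begin{lemma}\label{lem:block}
Let $a\ge2$, $d=\lceil100e^{4a^2}\rceil$ and $p=(de^{a^2})^{-1/2}$. Let $b>0$ satisfy $a^2-2\le b^2\le a^2$, and define on $\R^d$
\[
F(x)=\prod_{j=1}^d(1-p+pY_j),\qquad Y_j=e^{bx_j-b^2/2}.
\]
Then $\gamma^d\bigl(|\nabla F|\ge a/(8e)\bigr)\ge1/25$.
\end{lemma}

\begin{proof}
Under $\gamma^d$ we have $\E Y_j=1$, $\E Y_j^2=e^{b^2}$ and $\E Y_j^4=e^{6b^2}$. Hence $\E F=1$ and
\[
\E F^2=\bigl(1+p^2(e^{b^2}-1)\bigr)^d\le\exp(dp^2e^{a^2})=e .
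\]
The Paley--Zygmund inequality gives $\gamma^d(F\ge1/2)\ge1/(4e)>0.09$. The inequalities of Markov and Chebyshev give
\begin{align*}
\gamma^d\Bigl(\max_jpY_j>1\Bigr)&\le dp^4e^{6a^2}=\frac{e^{4a^2}}{d}\le0.01,\\
\gamma^d\Bigl(\sum_jY_j^2<\tfrac12de^{b^2}\Bigr)&\le\frac{4e^{4b^2}}{d}\le0.04 .
\end{align*}
So with probability at least $0.04$ we have $F\ge1/2$ and neither of these two events occurs. In that case $\partial_jF=F\,bpY_j/(1-p+pY_j)\ge bpY_j/4$. Since $b^2\ge a^2/2$,
\[
|\nabla F|^2\ge\frac{b^2p^2de^{b^2}}{32}=\frac{b^2e^{b^2-a^2}}{32}\ge\frac{a^2}{64e^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The set $\log Z$ is $\Hh$-null. For each $k\ge1$, cover it by nondegenerate closed intervals, the square roots of whose lengths sum to at most $2^{-k-1}$. List all these intervals as $I_n=[\tau_n,\tau_n+c_n^2]$, $n\ge1$, with $c_n>0$. Then $\sum_nc_n\le1/2$, and each point of $\log Z$ lies in $I_n$ for infinitely many $n$.

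Put $a_n=1/c_n\ge2$, and let $d_n,p_n$ be as in Lemma~\ref{lem:block}. Since $\sum_j\lambda_j<\infty$, we can choose disjoint sets $B_n\subset\N$ of cardinality $d_n$ with
\[
e^{2\tau_n}a_n^2\sum_{j\in B_n}\lambda_j\le1/n .
\]
Let $\mu^{(n)}$ be the law of $e^{\tau_n}a_n\sum_{j\in B_n}\xi_je_j$, where the $\xi_j$ are independent Bernoulli variables of mean $p_n$. Define
\[
\mu=c_0\delta_0+\sum_{n\ge1}c_n\mu^{(n)},\qquad c_0=1-\sum_{n\ge1}c_n .
\]
Each $\mu^{(n)}$ has finite support contained in $\{\|u\|^2\le1/n\}$, so the support of $\mu$ is as claimed. In particular $\mu(E)=1$, and $\nu_\sigma\sim\gamma_\sigma$ for all $\sigma$.

Fix $\sigma\in Z$. Let $F_n$ be the product in Lemma~\ref{lem:block}, formed with the coordinates in $B_n$, with $p=p_n$ and with $b=b_n=e^{\tau_n}a_n/\sigma$. By the Cameron--Martin formula and Bayes' rule, for $\gamma$-almost every $x$,
\[
\rho_\sigma(\sigma x)=c_0+\sum_{n\ge1}c_nF_n(x),\qquad
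\rho_\sigma(\sigma x)\,\frac{m_\sigma(\sigma x)_j}{\sigma}=c_n\,\partial_jF_n(x)\quad(j\in B_n).
\]
The remaining coordinates of $m_\sigma$ vanish. Therefore
\begin{equation}\label{eq:series}
\rho_\sigma(\sigma x)^2\,\frac{|m_\sigma(\sigma x)|^2}{\sigma^2}=\sum_{n\ge1}c_n^2\,|\nabla F_n(x)|^2 .
\end{equation}
If $\log\sigma\in I_n$, then $a_n^2\ge b_n^2\ge a_n^2e^{-2c_n^2}\ge a_n^2-2$. By Lemma~\ref{lem:block}, the $n$th term of \eqref{eq:series} is then at least $(8e)^{-2}$ with probability at least $1/25$. There are infinitely many such $n$, and the terms are independent under $\gamma$. By the second Borel--Cantelli lemma, the series diverges almost surely.

Since $\rho_\sigma$ is finite almost everywhere, $|m_\sigma|=\infty$ almost everywhere for $\gamma_\sigma$, and hence for $\nu_\sigma$. The last assertion follows from Theorem~\ref{thm:dsm}.
\end{proof}

\subsection{Single spikes}
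\label{app:frechet}

Here each block of the density is the partition function of a random energy model \citep{derrida}. At every noise level, infinitely many of the blocks are nearly critical.

\begin{proof}[Proof of Proposition~\ref{prop:frechet}]
Choose disjoint sets $B_{k\ell}\subset\N$, for $k,\ell\ge1$, of cardinality $d_\ell=\lceil e^{\ell^2/2}\rceil$. Draw $(k,\ell)$ with probability $c_{k\ell}$ proportional to $e^{-\sqrt k}\ell^{-2}$, draw $j$ uniformly from $B_{k\ell}$, and set $u=ke_j$. Then $|u|=k$ has all moments.

Fix $\sigma$ and write $b_k=k/\sigma$. A version of $\rho_\sigma(\sigma x)$ is
\[
F(x)=\sum_{k,\ell}\frac{c_{k\ell}}{d_\ell}\sum_{j\in B_{k\ell}}e^{b_kx_j-b_k^2/2}.
\]
For each $k$ take $\ell=\lceil b_k\rceil$, and let $j(k)$ maximize $x_j$ over $j\in B_{k\ell}$. The maximum of $d$ independent standard Gaussians, minus $\sqrt{2\log d}$, tends to zero in probability as $d\to\infty$. Hence $x_{j(k)}-\ell\to0$ for $\gamma$-almost every $x$, along a deterministic subsequence of the $k$.

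For such $x$, any rational $\eps>0$ and all large $k$ in the subsequence, we have $x_{j(k)}\ge\ell-\eps/2$. Keeping one term of the sum and using $d_\ell\le2e^{\ell^2/2}$ gives
\[
F(x+\eps e_{j(k)})\ge\frac{c_{k\ell}}{2}\exp\Bigl(-\frac{(\ell-b_k)^2}{2}+\frac{\eps b_k}{2}\Bigr)\ge\frac{c_{k\ell}}{2}\exp\Bigl(\frac{\eps k}{2\sigma}-\frac12\Bigr)\longrightarrow\infty .
\]
The shifts $\eps e_j$ have norm $\eps$ in $E$ and form a countable set. By the Cameron--Martin formula, for $\gamma$-almost every $x$, any other version of the density agrees with $F$ at all the points $x+\eps e_j$. The conclusion therefore holds for every version of $\Phi_\sigma$.
\end{proof}

\end{document}
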